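# Weighted Gossip with Independent Non-Stationary Matrices: A Moving-Target Criterion for Convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bénézit, Blondel, Thiran, Tsitsiklis and Vetterli proved that Weighted Gossip converges when its diffusion matrices are stationary and ergodic, with positive diagonals and an irreducible mean. This paper gives a criterion that needs no stationarity: the random walk driven by the mean matrices should meet every deterministic moving target. We prove that it implies almost sure convergence, with an explicit error bound, for independent matrices that have independent rows or are strongly aperiodic. Applied to each realization, this result contains the original theorem. The criterion is sharp as a condition on the means: if matrices with positive entries violate it, then they are the means of an algorithm of the same class that fails with probability at least 1/2 from some launch time. When the means are also cut-balanced with diagonals bounded below, we show that convergence from every launch time is equivalent to connectivity of the links with infinite total flow. We apply this to One-Way Averaging in changing networks.**

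## I. Introduction

In distributed averaging, each of $n$ nodes starts with a number, and all of them have to compute the mean $x_{ave}$ of these numbers through local exchanges. Weighted Gossip [1], also known as push-sum or ratio consensus, solves this problem with one-way messages. As in Uniform Gossip [2], nodes diffuse a sum and a weight, and take their ratio as an estimate. The main theorem of [1] states that the estimates converge to $x_{ave}$ with probability 1 if the diffusion matrices are stationary and ergodic, have positive diagonals, and have an irreducible mean.

The stationary case is now well understood. Exponential bounds for i.i.d. matrices appear in [3]. The exact rate was identified in [4] as a gap between Lyapunov exponents, under primitivity and moment conditions. Recent work treats column-allowable matrices [5] and Markovian updates [6].

Less is known when the statistics of the network change over time. Deterministic schedules succeed if they connect the network over windows of bounded length [7] or of suitably slow logarithmic growth [8]. The closest result to ours is due to Rezaienia, Gharesifard, Linder and Touri [9]. They allow independent links with time-varying probabilities, provided that the non-zero probabilities are bounded below and connect the network over windows of bounded length. All of these are sufficient conditions. They work by producing realized products whose entries are all large enough, so they exclude networks in which some links are used far more rarely than others.

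Our goal is a convergence condition with the following properties:

- It involves the mean matrices only, like the irreducibility condition of [1].
- It requires no stationarity, no bound on the time between communications, and no lower bound on the weights.
- It cannot be weakened without more information about the matrices.

We obtain such a condition for independent matrices that have independent rows or are strongly aperiodic. Within this class it characterizes, among all sequences of positive mean matrices, those that guarantee convergence from every launch time. For general means, it characterizes those that guarantee it under every summable perturbation. Dependent sequences, including those of [1], are reached by conditioning.

Section II recalls Weighted Gossip and explains the difficulty. Section III introduces the criterion. Section IV proves the main theorem and derives the theorem of [1] from it. Section V treats balanced means and One-Way Averaging.

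## II. Background on Weighted Gossip

Let $n\ge2$, and let $\{D(t)\}_{t>0}$ be random stochastic matrices (non-negative entries, rows summing to 1). We write $M(t)=\mathbb E[D(t)]$ and

$$P(s,t)=D(s+1)\cdots D(t),\qquad M(s,t)=M(s+1)\cdots M(t),$$

empty products being the identity. When the algorithm is launched at time $s$ with values $x(s)$, its sums and weights are

$$y(t)^T=x(s)^TP(s,t),\qquad \omega(t)^T=\mathbf 1^TP(s,t).$$

Node $j$ has the estimate $x_j(t)=y_j(t)/\omega_j(t)$, and the error is

$$\operatorname{err}(t)=\max_{j:\ \omega_j(t)>0}|x_j(t)-x_{ave}|.$$

With positive diagonals, all weights are positive and the maximum runs over all nodes. We say that $\{D(t)\}$ *converges* if, for every launch time $s$, with probability 1, $\operatorname{err}(t)\to0$ for all $x(s)$. For stationary sequences the launch time is immaterial.

Vector inequalities are entrywise, and $e_j$ is the $j$th unit vector. Let $\operatorname{osc}(v)=\max v-\min v$. For $v\ge0$, let

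$$\rho(v)=\frac{\operatorname{osc}(v)}{\max v},\qquad N(v)=\frac{v}{\max v},$$

with the conventions $\rho(0)=0$ and $N(0)=\mathbf 1$.

Weak ergodicity says that $\operatorname{osc}(v)$ vanishes for the columns $v$ of $P(s,t)$. Weighted Gossip needs $\rho(v)$ to vanish, and this is a stronger requirement because a column can be very small. For this reason, results on ordinary consensus with independent non-stationary matrices, such as those of Touri and Nedić [10], do not settle our question. For deterministic products, the relative notion belongs to the projective theory of non-negative matrices [11], and Cohn and Nerman [12] characterized it through an associated Markov chain. Here we want to decide it from the means, without knowing the realization.

It is not enough that the algorithm run with the mean matrices converges.

*Example 1:* Let $n=2$. At time $t$, node 1 sends half of what it holds to node 2, and with probability $(t+1)^{-2}$ node 2 sends half of what it holds to node 1. With probability $\prod_{t\geq1}(1-(t+1)^{-2})=1/2$, node 1 never receives anything, so $\{D(t)\}$ does not converge. However, the columns of $M(s,t)$ have oscillation at most $2^{s-t}$ and entries at least $(t+1)^{-2}/2$. Hence the deterministic sequence $\{M(t)\}$ converges.

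## III. Inescapable Sequences

The *mean walk* is the Markov chain $X$ on the nodes whose transition matrix from time $t-1$ to time $t$ is $M(t)$. A *target* is any deterministic sequence of nodes $z(0),z(1),\dots$. It does not have to follow the links of the network. The walk *meets* the target at time $t$ if $X_t=z(t)$.

*Definition:* The sequence $\{M(t)\}$ is *inescapable* if the mean walk, started from any node at any time, meets every target with probability 1.

Moving targets have been used to study coalescence and mixing times of homogeneous chains [13], [14]. Our quantitative version is

$$\sigma(s,t)=\min_{\ell,\,z}\ \mathbb P\big[X_r=z(r)\text{ for some }r\in[s,t]\ \big|\ X_s=\ell\big].$$

This number increases with $t$ to a limit $\sigma(s,\infty)$. Every target is met after time $s$ with probability at least $\sigma(s,\infty)$. A diagonal extraction from the finite-horizon minimizers gives a pair $(\ell,z)$ that attains this value. Thus inescapability means that $\sigma(s,\infty)=1$ for all $s$.

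Below, $\|A\|=\max_i\sum_j|A_{ij}|$.

*Theorem 3.1 (Recognizing inescapable sequences):*

1. If $\{M(t)\}$ is not inescapable, then $\sigma(s,\infty)\to0$ as $s\to\infty$.
2. If stochastic matrices $M'(t)$ satisfy $\sum_t\|M(t)-M'(t)\|<\infty$, then $\{M'(t)\}$ is inescapable if and only if $\{M(t)\}$ is.
3. Suppose that $a_1<b_1\le a_2<b_2\le\cdots$, that all entries of $M(a_k,b_k)$ are at least $q_k\geq0$, and that $\sum_kq_k=\infty$. Then $\{M(t)\}$ is inescapable.
4. Starting from $\nu(s)=e_\ell$, define
$$\mu(t)^T=\nu(t-1)^TM(t),\qquad \nu(t)=\mu(t)-(\min\mu(t))\mathbf 1 .$$
Then $\{M(t)\}$ is inescapable if and only if $\nu(t)\to0$ for all $\ell$ and $s$.

*Proof:* By the Markov property, for $s\le r\le t$,

$$1-\sigma(s,t)\le(1-\sigma(s,r))(1-\sigma(r,t)).\tag{1}$$

If $\limsup_s\sigma(s,\infty)>c>0$, there are infinitely many disjoint intervals on which $\sigma\ge c$. Then (1) gives $\sigma(s,\infty)=1$ for all $s$, which proves 1). Statement 3) also follows from (1), because a meeting at time $b_k$ has probability at least $q_k$.

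For 2), start the two mean walks from the same node at time $s$. They can be coupled so that they separate with probability at most $\sum_{t>s}\|M(t)-M'(t)\|$. The two values of $\sigma(s,\infty)$ differ by at most this amount, and 1) concludes.

For 4), we use the construction of strong uniform times of [15]. Let $q(t)=\min\mu(t)$. When an unmarked walk arrives at $i$ at time $t>s$, mark it with probability $q(t)/\mu_i(t)$, where $0/0=1$. By induction, $\nu_i(t)$ is the probability of being at $i$ and still unmarked after step $t$. Marking occurs at time $t$ at any prescribed node with probability $q(t)$.

If $\nu(t)\to0$, then $\sum_tq(t)=1/n$, so every target is met with probability at least $1/n$. If this holds for all $\ell$ and $s$, then 1) gives inescapability. Conversely, take $z(s)\ne\ell$, and for $t>s$ let $z(t)$ minimize $\mu_i(t)$. A walk that has met this target is marked, so inescapability forces $\nu(t)\to0$. ■

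For deterministic matrices, the block condition 3) is a classical sufficient condition for projective contraction [11]. Inescapability is strictly weaker.

*Example 2:* Let $n=3$, $M_{12}(t)=1$, $M_{23}(t)=M_{31}(t)=1/t$ and $M_{22}(t)=M_{33}(t)=1-1/t$. Then

$$M_{21}(a,b)\le \frac1b\sum_{a<r<b}\frac1r\le\sum_{a<r<b}\frac1{r^2},$$

so no choice of blocks satisfies 3).

A walk at node 2 or 3 stays there from time $a$ to time $b$ with probability $a/b$. It follows that, from any node at time $s\ge2$, the walk is at each of these two nodes at time $2s$ with probability at least $1/8$. A target that visits node 2 or 3 during $[2s,3s]$ is therefore met with probability at least $\frac18\cdot\frac23$. A target that stays at node 1 is met with probability at least $\frac18\cdot\frac13$. Hence $\sigma(s,3s)\ge1/24$, and the sequence is inescapable, although the mean weight of node 1 tends to 0.

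## IV. Convergence

We now show that inescapability is the condition on the means that governs Weighted Gossip.

*Assumption 1:* The matrices $\{D(t)\}_{t>0}$ are independent, and one of the following holds.

- (A) For each $t$, the rows of $D(t)$ are pairwise independent.
- (B) There is $\gamma\in(0,1]$ such that $\mathbb E[D_{ii}(t)D_{ij}(t)]\ge\gamma M_{ij}(t)$ for all $t$ and all $i\ne j$.

Case (A) covers nodes that randomize separately, as well as every deterministic sequence. It puts no condition on the diagonals. Case (B) is the strong aperiodicity of [10], and it allows any dependence between rows. It holds when all diagonal entries are at least $\gamma$, and for every i.i.d. sequence with positive diagonals. Some hypothesis of this kind is needed: uniformly random permutation matrices have inescapable means, yet they never average anything.

For an inescapable sequence and a launch time $s$, let $t_0=s$, and let $t_k$ be the first time $t>t_{k-1}$ with $\sigma(t_{k-1},t)\ge1/2$. These times are deterministic and finite. We call $[t_{k-1},t_k]$ an *epoch*, and we let $K(t)=\max\{k:t_k\le t\}$. Finally, set

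$$L=\lceil4n\ln(2n)\rceil\ \text{ in case (A)},\qquad L=\lceil9\gamma^{-1}\ln(2n)\rceil\ \text{ in case (B)}.$$

*Theorem 4.1 (Main Theorem):* Let $\{M(t)\}$ be any sequence of stochastic matrices.

(a) If it is inescapable, then every sequence $\{D(t)\}$ that satisfies Assumption 1 and has these means converges. Moreover,

$$\mathbb E[\operatorname{err}(t)]\le n\,\operatorname{osc}(x(s))\left(1-\frac1{4n}\right)^{\lfloor K(t)/(L+1)\rfloor}.\tag{2}$$

(b) Suppose that it is not inescapable and that all its entries are positive. Then there are independent matrices $D(t)$, with independent rows, positive entries and means $M(t)$, such that for some launch time $s$ and some $x(s)\in\{0,1\}^n$,

$$\mathbb P\left[\operatorname{err}(t)\ge\frac1{2n}\ \text{ for all }t\ge s\right]\ge\frac12 .$$

(c) It is inescapable if and only if every sequence $\{D(t)\}$ that satisfies Assumption 1 and $\sum_t\|\mathbb E[D(t)]-M(t)\|<\infty$ converges.

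The proof in [1] waits for a time at which all the weights are large, and such times need not exist here. We follow one column of $P(s,t)$ backwards in time instead. Lemma 4.1 bounds the error by a monotone function of the columns, in the manner of [1, Lemma 4.1]. Lemma 4.2 is the key step: it uses a target to show that one epoch makes every entry of a normalized column large in expectation. Lemma 4.3 shows that $L$ further epochs make these entries nearly equal. Lemma 4.4 combines the two facts into a contraction.

*Lemma 4.1:* The function $f(t)=\max_j\rho(P(s,t)e_j)$ is non-increasing, and

$$\operatorname{err}(t)\le\operatorname{osc}(x(s))\,f(t).\tag{3}$$

Furthermore, if $Q$ is stochastic, $v\ge0$ and $v^\circ=v-(\min v)\mathbf 1$, then

$$\rho(Qv)\le\rho(v)\,\rho(Qv^\circ).\tag{4}$$

*Proof:* For $c\in[0,1]$, the vectors $v\geq0$ with $\rho(v)\le c$ are those with $\min v\ge(1-c)\max v$. They form a convex cone. The columns of $P(s,t+1)$ are non-negative combinations of those of $P(s,t)$, so $f$ is non-increasing.

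If $\omega_j(t)>0$, then $x_j(t)=p^Tx(s)$, where $p=P(s,t)e_j/\omega_j(t)$ is a probability vector. Its entries are at least $(1-f(t))/n$. Thus $p=(1-f(t))\mathbf 1/n+f(t)p'$ for some probability vector $p'$, which gives (3).

For (4), let $m=\min v$ and $u=Qv^\circ$, so that $Qv=m\mathbf 1+u$. If $u=0$, then $\rho(Qv)=0$. Otherwise, since $\max u\le\max v^\circ$,

$$\rho(Qv)=\rho(u)\frac{\max u}{m+\max u}\le\rho(u)\frac{\max v^\circ}{m+\max v^\circ}=\rho(u)\rho(v).\qquad■$$

*Lemma 4.2 (Spreading):* Suppose that the matrices $D(t)$ are independent and that $\sigma(a,b)\ge1/2$. Then

$$M_{ij}(a,b)\ge\tfrac12M_{i'j}(a,b)\quad\text{for all }i,i',j,\tag{5}$$

and for every deterministic $v\ge0$,

$$\mathbb E\big[N(P(a,b)v)\big]\ge\frac1{2n}\mathbf 1.\tag{6}$$

*Proof:* Consider deterministic vectors $g(a),\dots,g(b)\ge0$ such that $g(r-1)\ge M(r)g(r)$ for $a<r\le b$, and $\max g(r)\ge c$ for $a\le r\le b$. Let $z(r)$ be a node at which $g(r)$ is largest. Along the mean walk, $g_{X_r}(r)$ is a non-negative supermartingale. Stopping it at the first meeting with $z$, or at time $b$ if there is none, gives

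$$\min g(a)\ge c\,\sigma(a,b)\ge c/2.\tag{7}$$

First take $g(r)=M(r,b)e_j$. A stochastic matrix cannot increase the largest entry of a vector, so $c=\max g(a)$ is allowed. Then (7) is (5).

Next, for any stochastic $D$ and any $u\ge0$,

$$N(Du)\ge D\,N(u).\tag{8}$$

Indeed, if $Du=0$ the left side is $\mathbf 1$, and otherwise $0<\max Du\le\max u$. Now take $g(r)=\mathbb E[N(P(r,b)v)]$. Since $D(r)$ is independent of $P(r,b)$, Eq. (8) yields $g(r-1)\ge M(r)g(r)$. Every vector $N(u)$ has an entry equal to 1, so the entries of $g(r)$ sum to at least 1. Thus $c=1/n$ is allowed, and (7) is (6). ■

The next lemma is a quantitative form of weak ergodicity. Case (A) uses Doeblin's coupling. Case (B) uses the time-varying quadratic Lyapunov function of [10].

*Lemma 4.3 (Flattening):* Under Assumption 1, let $Q$ be the product of the matrices $D(t)$ over $L$ consecutive epochs. For every deterministic $w\in[0,1]^n$,

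$$\mathbb E[\operatorname{osc}(Qw)]\le\frac1{4n}.$$

*Proof:* *Case (A).* Given the matrices, start two particles from nodes $1$ and $\ell\neq1$, and move each according to $D(r)$ at step $r$. They move independently until they meet, and together afterwards. Then $|(Qw)_\ell-(Qw)_1|$ is at most the conditional probability that they do not meet.

This conditional probability is a sum, over pairs of trajectories $(i_r)$ and $(j_r)$ with $i_r\ne j_r$ for all $r$, of the products

$$\prod_rD_{i_{r-1}i_r}(r)\,D_{j_{r-1}j_r}(r).$$

The two factors at step $r$ come from different rows, so taking the expectation replaces $D$ by $M$. The result is the probability that two independent mean walks do not meet.

By (5), two such walks that begin an epoch $[a,b]$ at $i$ and $i'$ end it at the same node with probability

$$\sum_jM_{ij}(a,b)M_{i'j}(a,b)\ge\frac12\sum_jM_{ij}(a,b)^2\ge\frac1{2n}.$$

Since $\operatorname{osc}(u)\le\sum_{\ell\ne1}|u_\ell-u_1|$, we get $\mathbb E[\operatorname{osc}(Qw)]\le ne^{-L/(2n)}\le1/(4n)$.

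*Case (B).* Let $\pi$ be uniform at the start of the first epoch, and let $\pi(r)^T=\pi(r-1)^TM(r)$. Define

$$|u|_r^2=\sum_i\pi_i(r)u_i^2,\qquad V_r(u)=\min_{c\in\mathbb R}|u-c\mathbf 1|_r^2 .$$

Jensen's inequality gives $|M(r)u|_{r-1}\le|u|_r$.

Fix a deterministic $u$, and write $D=D(r)$ and $M=M(r)$. For each $i$,

$$\sum_jD_{ij}u_j^2-(Du)_i^2=\sum_{j<k}D_{ij}D_{ik}(u_j-u_k)^2\ge\sum_{j\ne i}D_{ii}D_{ij}(u_j-u_i)^2 .$$

By (B), the right side has expectation at least $\gamma\sum_jM_{ij}(u_j-u_i)^2$. On the other hand,

$$\operatorname{Var}\big((Du)_i\big)\le\mathbb E\big[((Du)_i-u_i)^2\big]\le\sum_jM_{ij}(u_j-u_i)^2 .$$

Multiplying by $\pi_i(r-1)$ and summing over $i$, we obtain

$$\gamma\,\mathbb E|(D-M)u|_{r-1}^2\le|u|_r^2-\mathbb E|Du|_{r-1}^2.\tag{9}$$

Now let $[a,b]$ be one of the epochs. Let $v$ be deterministic with $\pi(b)^Tv=0$, and put $v(r)=P(r,b)v$. Telescoping gives

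$$v(a)=M(a,b)v+\sum_{r=a+1}^bM(a,r-1)\big(D(r)-M(r)\big)v(r).$$

The term of index $r$ has mean zero given $D(r+1),\dots,D(b)$, and these matrices determine the terms of larger index. All cross terms therefore have expectation zero. Let $W=\mathbb E|v(a)|_a^2$. Applying (9) conditionally on $v(r)$ and summing over $r$,

$$W\le|M(a,b)v|_a^2+\gamma^{-1}\big(|v|_b^2-W\big).\tag{10}$$

By (5), the matrix $R=2M(a,b)-\mathbf 1\pi(b)^T$ is stochastic. It satisfies $\pi(a)^TR=\pi(b)^T$ and $M(a,b)v=Rv/2$. Jensen's inequality thus gives $|M(a,b)v|_a^2\le|v|_b^2/4$, and (10) becomes

$$W\le\frac{1+\gamma/4}{1+\gamma}\,|v|_b^2\le\Big(1-\frac\gamma3\Big)|v|_b^2 .$$

Adding a constant to $v$ changes no variance. Hence $\mathbb E[V_a(P(a,b)v)]\le(1-\gamma/3)V_b(v)$ for every deterministic $v$.

We apply this inequality to the $L$ independent epochs in turn. Any variance of $w$ is at most $1/4$, so the variance of $Qw$ under the uniform distribution has expectation at most $\frac14e^{-\gamma L/3}\le\frac14(2n)^{-3}$. This variance is at least $\operatorname{osc}(Qw)^2/(2n)$. Therefore $\mathbb E[\operatorname{osc}(Qw)^2]\le(4n)^{-2}$, and the claim follows. ■

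*Lemma 4.4 (Contraction):* Under Assumption 1, let $Q$ be the product of the matrices $D(t)$ over $L+1$ consecutive epochs. For every deterministic $v\ge0$,

$$\mathbb E[\rho(Qv)]\le\Big(1-\frac1{4n}\Big)\rho(v).$$

*Proof:* By (4), it is enough to prove that $\mathbb E[\rho(Qv)]\le1-1/(4n)$ for all $v\ge0$. Write $Q=Q'Q''$, where $Q''$ corresponds to the last epoch, and let $w=N(Q''v)$. Then

$$1-\rho(Qv)\ge\min(Q'w)\ge(Q'w)_1-\operatorname{osc}(Q'w).$$

The first inequality is clear if $Qv=0$. Otherwise it holds because $Q'w$ is a positive multiple of $Qv$ with entries at most 1.

The matrix $Q'$ is independent of $w$. Thus $\mathbb E[(Q'w)_1]\ge1/(2n)$ by (6), and $\mathbb E[\operatorname{osc}(Q'w)]\le1/(4n)$ by Lemma 4.3. ■

*Proof: (Theorem 4.1)*

*Part (a).* Let $m=\lfloor K(t)/(L+1)\rfloor$. Each column of $P(s,t)$ can be written as $Q_1\cdots Q_mv$, where $v\ge0$, each $Q_k$ spans $L+1$ epochs, and all the factors are independent. Since $\rho(v)\le1$, applying Lemma 4.4 $m$ times and summing over the columns gives

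$$\mathbb E[f(t)]\le n\Big(1-\frac1{4n}\Big)^m .$$

Together with (3), this proves (2). Since $f$ is non-increasing and its expectation vanishes, $f(t)\to0$ with probability 1. By (3), the sequence converges.

*Part (b).* We build matrices under which the value of one node reaches an escaping target only in negligible proportion. By Theorem 3.1, there are $s$, $\ell$ and $z$ such that the mean walk started from $\ell$ at time $s$ meets $z$ with probability at most $1/4$. In particular $\ell\ne z(s)$. Shift time so that $s=0$, and let

$$\eta_t=\prod_{r=1}^tM_{z(r-1),z(r)}(r).$$

These numbers are positive and non-increasing.

Let $F(t)$ be independent matrices with independent rows, row $i$ being $e_j^T$ with probability $M_{ij}(t)$. Following the unit entries of $F(r+1),F(r+2),\dots$ from node $i$ at time $r$ produces a mean walk. Let $\tau(i,r)\in\{r,r+1,\dots,\infty\}$ be the first time at which it meets $z$. For each $r\ge1$, choose a deterministic $T_r\ge r$ such that

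$$\mathbb P\big[T_r<\tau(i,r)<\infty\text{ for some }i\big]\le2^{-r-2},$$

and set $\alpha_r=2^{-r}\eta_{T_r}/(2n)$.

Define $D(r)$ as follows. Its row $z(r-1)$ is the corresponding row of $M(r)$. Its other rows are those of

$$(1-\alpha_r)F(r)+\alpha_rM(r).$$

These matrices are independent, and they have independent rows, positive entries and means $M(r)$.

With probability at least $1/2$, both of the following hold:

- $\tau(\ell,0)=\infty$;
- for all $i$ and all $r\geq1$, either $\tau(i,r)\le T_r$ or $\tau(i,r)=\infty$.

Fix such a realization and a time $t$, and let $u(r)=P(r,t)e_{z(t)}$. Keeping only the path that follows the target up to time $r$, we get

$$u_{z(0)}(0)\ge\eta_r\,u_{z(r)}(r),\qquad 0\le r\le t.\tag{11}$$

Run a particle from $\ell$ with the transition matrices $D(r)$, and let $\theta$ be its first meeting time with $z$. Up to that time, we can generate step $r$ with an independent Bernoulli variable $\xi_r$ of mean $\alpha_r$. The particle moves according to $M(r)$ if $\xi_r=1$, and according to $F(r)$ otherwise.

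Suppose that $\theta<\infty$. Since $\tau(\ell,0)=\infty$, there is a last step $r\le\theta$ with $\xi_r=1$. If this step leads to node $i$, then $\theta=\tau(i,r)$, and so $\theta\le T_r$. Consequently,

$$\frac1{\eta_\theta}\le\sum_{r\ge1}\frac{\xi_r}{\eta_{T_r}}\qquad\text{on }\{\theta<\infty\}.$$

Let $\mathbb E'$ denote expectation over the particle only. By the strong Markov property and (11),

$$u_\ell(0)=\mathbb E'\big[u_{z(\theta)}(\theta);\ \theta\le t\big]\le u_{z(0)}(0)\sum_{r\ge1}\frac{\alpha_r}{\eta_{T_r}}=\frac{u_{z(0)}(0)}{2n}.$$

Take $x(0)=e_\ell$, so that $x_{ave}=1/n$. The estimate of node $z(t)$ at time $t$ is $u_\ell(0)/\sum_iu_i(0)\le1/(2n)$. Since $t$ was arbitrary, (b) follows.

*Part (c).* If $\{M(t)\}$ is inescapable, then so are its summable perturbations by Theorem 3.1, and (a) applies to them. If it is not, then neither is the positive sequence $(1-2^{-t})M(t)+2^{-t}\mathbf 1\mathbf 1^T/n$, and (b) applies to this sequence. ■

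Independence is needed only conditionally, for instance given the motion of the nodes or the state of the channels.

*Corollary 4.1:* Suppose that there is a $\sigma$-field $\mathcal H$ such that, almost surely, the conditional law of $\{D(t)\}$ given $\mathcal H$ satisfies Assumption 1 and $\{\mathbb E[D(t)\mid\mathcal H]\}$ is inescapable. Then $\{D(t)\}$ converges. In particular, a sequence with arbitrary dependence converges if almost all of its realizations are inescapable.

*Proof:* Apply Theorem 4.1(a) to a regular conditional law. For the last statement, let $\mathcal H$ be generated by all the matrices, and recall that deterministic sequences satisfy (A). ■

This corollary contains the main theorem of [1]. Under the hypotheses of that theorem, [1, Lemma 4.2] provides $T$ and $c>0$ such that, with positive probability, all entries of $P(0,T)$ exceed $c$. By the ergodic theorem, almost every realization has infinitely many disjoint blocks of this kind. It is therefore inescapable by statement 3) of Theorem 3.1.

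The same statement gives the convergence results [8, Proposition 2] and [9, Proposition 4 and Corollary 1], whose hypotheses provide blocks with $\sum_kq_k=\infty$ almost surely. The additional assumption on the weights in [9, Proposition 4] is not needed.

*Remark:* Parts (b) and (c) determine what the means alone can guarantee. A particular law may converge although its means are not inescapable, as does the deterministic sequence $\{M(t)\}$ of Example 1. Also, we do not claim that the constants in (2) are optimal.

## V. One-Way Averaging in Changing Networks

In this section, we first describe a class of means for which the criterion decides the convergence of each individual law. We then apply it to the One-Way Averaging algorithm of [1].

### A. Balanced Means

For a set $S$ of nodes, let

$$\operatorname{out}_t(S)=\sum_{i\in S,\,j\notin S}M_{ij}(t),\qquad \operatorname{in}_t(S)=\sum_{i\notin S,\,j\in S}M_{ij}(t).$$

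Following [10], [16], we call the means *cut-balanced* if there is $C\ge1$ such that $\operatorname{out}_t(S)\le C\operatorname{in}_t(S)$ for all $S$ and $t$. The realized matrices need not be balanced at all. The *infinite flow graph* joins $i$ and $j$ when $\sum_t(M_{ij}(t)+M_{ji}(t))=\infty$.

The next result is the counterpart for Weighted Gossip of [10, Theorem 1], which concerns ordinary consensus. Its proof adapts the sorted sums of Hendrickx and Tsitsiklis [16].

*Theorem 5.1:* Suppose that Assumption 1 holds, that the means are cut-balanced, and that $M_{ii}(t)\ge\beta>0$ for all $i$ and $t$. The following are equivalent:

1. The infinite flow graph is connected.
2. $\{M(t)\}$ is inescapable.
3. $\{D(t)\}$ converges.

*Proof:* Theorem 4.1 shows that 2) implies 3).

*1) implies 2).* Let $\lambda=2Cn/\beta$. For a vector $u$ with sorted entries $u_{(1)}\ge\dots\ge u_{(n)}$, define

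$$\Lambda(u)=\sum_{k=1}^n\lambda^{k-1}u_{(k)} .$$

By the rearrangement inequality, $\Lambda$ is the minimum of the linear forms obtained by permuting these coefficients. Hence it is concave, and $\Lambda(u+d)\ge\Lambda(u)+\|d\|_1$ for $d\ge0$.

Let $S$ have $m$ elements, with $0<m<n$, and let $h=M(t)\mathbf 1_S\in[0,1]^n$. Since $\sum_{i\in S}(1-h_i)=\operatorname{out}_t(S)$, we have $\sum_{k\le m}(1-h_{(k)})\le\operatorname{out}_t(S)$. The entries of $h$ in $S$ are at least $\beta$, and some entry outside $S$ is at least $\operatorname{in}_t(S)/n$. Both numbers are at most 1, so $h_{(m+1)}\ge\beta\operatorname{in}_t(S)/n$. Therefore

$$\Lambda(h)-\Lambda(\mathbf 1_S)\ge\lambda^{m-1}\big(2C\operatorname{in}_t(S)-\operatorname{out}_t(S)\big)\ge\tfrac12\big(\operatorname{in}_t(S)+\operatorname{out}_t(S)\big).$$

The outer inequality is trivial when $S$ is empty or full.

For $u\in[0,1]^n$, let $S_c=\{i:u_i>c\}$. Then $u=\int_0^1\mathbf 1_{S_c}\,dc$ and $\Lambda(u)=\int_0^1\Lambda(\mathbf 1_{S_c})\,dc$. By concavity,

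$$\Lambda(M(t)u)\ge\Lambda(u)+\frac12\sum_{i,j}M_{ij}(t)|u_i-u_j|.\tag{12}$$

Fix a target, and let $g_i(t)$ be the probability that the mean walk started from $i$ at time $t$ meets it. Then $\max g(t)=1$, and $g(t-1)=M(t)g(t)+d(t)$ with $d(t)\ge0$. Applying (12) to $g(t)$ and telescoping,

$$\sum_{t\ge1}\Big(\|d(t)\|_1+\frac12\sum_{i,j}M_{ij}(t)|g_i(t)-g_j(t)|\Big)\le\Lambda(\mathbf 1).\tag{13}$$

The quantity $\|g(t-1)-g(t)\|_1$ is at most twice the term of index $t$ in (13), so $g(t)$ has a limit. By (13) again, this limit takes the same value at both ends of every edge of the infinite flow graph. It is thus constant, and equal to $\mathbf 1$. Since $\min g(s)\ge\min g(t)$ for $s\le t$, we conclude that $g(s)=\mathbf 1$ for all $s$.

*3) implies 1).* Suppose that the graph has a component $S$ with $m<n$ nodes. Let $\Phi$ be the sum, over all $t>s$, of the entries of $D(t)$ that cross this cut in either direction. For $s$ large enough, $\mathbb E[\Phi]\le1/(8n)$, so that $\Phi\le1/(4n)$ with probability at least $1/2$.

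Launch the algorithm with $x(s)=\mathbf 1_S$. Given the matrices, a particle crosses the cut with probability at most $\Phi$. The nodes outside $S$ therefore always hold a total sum of at most $m\Phi$ and a total weight of at least $1-\Phi$. When $\Phi\le1/(4n)$, at every time one of them has an estimate of at most $m/(2n)=x_{ave}/2$. ■

### B. Routes with Changing Distributions

An iteration of One-Way Averaging uses a budget $H\ge2$ and a route of distinct nodes $i_1,\dots,i_k$, with $k\le H$. For $a<k$, node $i_a$ adds what it receives to what it holds, keeps a fraction $1/(H-a+1)$ of the total, and forwards the rest. The last node keeps everything. Let $p_{ij}(t)$ be the probability that the route of iteration $t$ contains a hop from $i$ to $j$.

*Corollary 5.1:* Suppose that the iterations are independent, with arbitrary time-varying distributions. Suppose also that, for some constants $H_0$ and $C_0\ge1$, we always have $H\le H_0$ and $p_{ij}(t)\le C_0\,p_{ji}(t)$. Then One-Way Averaging converges if and only if the links with $\sum_tp_{ij}(t)=\infty$ form a connected graph.

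*Proof:* Diagonal entries are at least $1/H_0$, so (B) holds and we may take $\gamma=\beta=1/H_0$. A hop from $i$ to $j$ gives $D_{ij}(t)\ge1/H_0$. Mass leaves a set $S$ only if some hop leaves it. Hence

$$\frac1{H_0}\sum_{i\in S,\,j\notin S}p_{ij}(t)\le\operatorname{out}_t(S)\le n\sum_{i\in S,\,j\notin S}p_{ij}(t).$$

The means are thus cut-balanced with $C=nH_0C_0$. Moreover, a cut carries infinite flow exactly when some link across it has $\sum_tp_{ij}(t)=\infty$. Theorem 5.1 applies. ■

### C. Schedules That Observe the Weights

Consider the simplest case of Corollary 5.1. A scheduler selects a link, a fair coin selects a direction, and the sender transmits half of its sum and weight. If the sequence of links is fixed in advance, then the algorithm converges as soon as the links selected infinitely often connect the network. The gaps between their uses may grow arbitrarily fast.

This fails if the scheduler observes the weights. Take the path $1-2-3-4$ with $x(0)=(1,1,0,0)^T$. In round $k\ge1$, the scheduler does the following:

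1. It selects $\{1,2\}$ at least once, and until $\omega_2\le2^{-k}$.
2. It selects $\{3,4\}$ at least once, and until $\omega_3\le2^{-k}$.
3. It selects $\{2,3\}$ once.

A long enough run of coins in the same direction ends each wait. Hence, with probability 1, every link is used infinitely often.

The total weight that ever crosses $\{2,3\}$ is at most $1/2$. So is the total sum, because estimates stay in $[0,1]$. Thus $y_1+y_2\ge3/2$ and $\omega_1+\omega_2\le5/2$ at all times, and one of these two nodes has an estimate of at least $3/5$, whereas $x_{ave}=1/2$.

In this example, the conditional mean of each matrix given the past is symmetric. Independence in Theorem 5.1 therefore cannot be replaced by balance conditionally on the past.

## VI. Conclusion

For independent diffusion matrices that have independent rows or are strongly aperiodic, we showed that Weighted Gossip converges whenever the mean walk meets every moving target. By conditioning, this extends the stationary theorem of [1]. Within this class, the criterion is exactly what positive mean matrices must satisfy to guarantee convergence from every launch time. For cut-balanced means with diagonals bounded below, it reduces to connectivity and is necessary for each individual algorithm.

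The algorithms built in Theorem 4.1(b) can have very small diagonal entries. We have not determined which unbalanced mean sequences guarantee convergence when every node must always keep a fixed fraction of its weight. Inescapability is sufficient in that case, and the exact condition remains open.

## References

[1] F. Bénézit, V. Blondel, P. Thiran, J. Tsitsiklis, and M. Vetterli, "Weighted gossip: Distributed averaging using non-doubly stochastic matrices," in *IEEE ISIT*, 2010, pp. 1753–1757.

[2] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," in *FOCS*, 2003, pp. 482–491.

[3] F. Iutzeler, P. Ciblat, and W. Hachem, "Analysis of sum-weight-like algorithms for averaging in wireless sensor networks," *IEEE Trans. Signal Processing*, vol. 61, pp. 2802–2814, 2013.

[4] B. Gerencsér and L. Gerencsér, "Tight bounds on the convergence rate of generalized ratio consensus algorithms," *IEEE Trans. Automatic Control*, vol. 67, pp. 1669–1684, 2022.

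[5] B. Gerencsér and L. Szemerédi, "Convergence rate analysis of ratio consensus algorithms with column-allowable matrices," arXiv:2605.28455, 2026.

[6] B. Gerencsér and M. Kornyik, "On convergence rate bounds for Markovian push-sum algorithms," arXiv:2611.30824, 2026.

[7] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Automatic Control*, vol. 60, pp. 601–615, 2015.

[8] A. Olshevsky, I. Ch. Paschalidis, and A. Spiridonoff, "Fully asynchronous push-sum with growing intercommunication intervals," in *American Control Conference*, 2018, pp. 591–596; arXiv:1802.08634.

[9] P. Rezaienia, B. Gharesifard, T. Linder, and B. Touri, "Push-sum on random graphs," arXiv:1708.00915, 2017.

[10] B. Touri and A. Nedić, "Product of random stochastic matrices," *IEEE Trans. Automatic Control*, vol. 59, 2014; arXiv:1110.1751.

[11] E. Seneta, *Non-negative Matrices and Markov Chains*. Springer, 1981, ch. 3.

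[12] H. Cohn and O. Nerman, "On products of nonnegative matrices," *Annals of Probability*, vol. 18, pp. 1806–1815, 1990.

[13] R. I. Oliveira, "On the coalescence time of reversible random walks," *Trans. American Mathematical Society*, vol. 364, 2012.

[14] P. Sousi and P. Winkler, "Mixing times and moving targets," *Combinatorics, Probability and Computing*, vol. 23, 2014.

[15] D. Aldous and P. Diaconis, "Strong uniform times and finite random walks," *Advances in Applied Mathematics*, vol. 8, 1987.

[16] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Automatic Control*, vol. 58, 2013; arXiv:1102.2361.
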